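# Near-Maximal Margin Forces Adversarial Perturbations of Size $d/\sqrt m$, and No Smaller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi, Yehudai and Shamir proved that margin maximization makes depth-2 ReLU networks non-robust on nearly orthogonal data. For random inputs in dimension $d$ their theorem allows $\tilde O(\sqrt d)$ examples, and they conjectured that this restriction can be substantially relaxed. We determine how much non-robustness a near-maximal margin forces on $m$ random examples when $d\ll m\ll d^2$. Every network with such a margin is fooled on almost all examples by perturbations of size $O(d/\sqrt m)$, and also by one perturbation per class of size $O(d^{3/4}/m^{1/4})$. We construct near-maximizers showing that both bounds are tight. For these networks, no universal perturbation of size $o(\sqrt d)$ flips much more than half of the examples.

## 1 Introduction

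Neural networks can often be made to err by tiny changes to their inputs (Szegedy et al., 2014), and frequently one fixed change works for most inputs (Moosavi-Dezfooli et al., 2017). Vardi, Yehudai and Shamir (2022) traced this behavior to the implicit bias of gradient flow. They considered $m$ nearly orthogonal inputs of norm $\sqrt d$ with roughly balanced labels. They proved that every depth-2 ReLU network satisfying the KKT conditions of margin maximization is fooled on all examples by a single vector of norm $O(\sqrt{d/m})$, added to one class and subtracted from the other. Other networks fit the same data and withstand perturbations of order $\sqrt d$.

For random inputs, their theorem requires $m=\tilde O(\sqrt d)$. They conjectured that much larger datasets behave similarly, and supported this with experiments on up to $d^{1.5}$ uniform inputs with random labels. Later results allow many examples, but require nearly orthogonal clusters (Frei et al., 2023; Min and Vidal, 2024; Li et al., 2025) or data in a low-dimensional subspace (Melamed et al., 2023). Laws of robustness do apply to large random datasets (Bubeck et al., 2021; Bubeck and Sellke, 2021; Shmalo, 2026). They bound a global Lipschitz constant in terms of the network's size, and give no obstruction once the width reaches $m$.

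In this work we study the data distribution of those experiments for $d\ll m\ll d^2$. We consider networks of any width whose margin is close to the maximum. The conflict between margin and robustness persists throughout this range. However, the single scale $\sqrt{d/m}$ splits into three:

| Perturbation | Fools every near-maximizer | Lower bound for some near-maximizer |
|---|---|---|
| One vector per example | $O(d/\sqrt m)$ | $\Omega(d/\sqrt m)$ |
| One vector per class | $O(d^{3/4}/m^{1/4})$ | $\Omega(d^{3/4}/m^{1/4})$ |
| One vector, up to sign | none need be small | $\Omega(\sqrt d)$ |

Thus non-robustness extends far beyond the dimension, while the original rate and the universal perturbation do not extend to near-maximizers. We also show that resisting perturbations much larger than $d/\sqrt m$ costs at least a third of the margin.

A limitation of our results is that their hypothesis is on the value of the margin. The upper bounds cover global optima, but not KKT points with a poor margin. The lower bounds come from networks whose margin is within any prescribed factor $1-\delta$ of the maximum, and these need not be exact KKT points.

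Our proofs view the contribution of a neuron to the margin as the energy of a spherical spin glass. We bound it using the ground-state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Our construction adapts the Hessian ascent of Subag (2021), in a martingale form close to that of El Alaoui et al. (2021). Its steps solve a variant of ellipsoid fitting (Saunderson et al., 2013). Concentration at speed $d^2$, obtained by using many directions at once, appears in Huang and Sellke (2023). The link between curvature and shared perturbations is due to Moosavi-Dezfooli et al. (2018). Bubeck et al. (2020) found the weight norm needed to approximately fit random data, up to logarithmic factors. We need the maximal margin to leading order, and derive it along the way.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for absolute constants that may change between lines. Let $G\sim N(0,I_d)$ and $Z\sim N(0,1)$. The norm $\|h\|_{L^p}$ is that of $h(G)$. The density of $N(0,v)$ is $\varphi_v$, with $\varphi=\varphi_1$, and $\Phi$ is the distribution function of $Z$. We set $\sigma(z)=\max\{0,z\}$ and $\sigma_v(z)=\mathbb E\,\sigma(z+\sqrt v Z)$. Then $\sigma_v''=2\partial_v\sigma_v=\varphi_v$.

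**The dataset.** The inputs $x_1,\dots,x_m$ are uniform on $\sqrt d\,\mathbb S^{d-1}$, the labels $y_i$ are uniform on $\{-1,1\}$, and all are independent. Throughout,
$$d\log^{10}d\le m\le \frac{d^2}{\log^{10}d},\qquad \eta:=\sqrt{d/m}.$$
Hence $d^{-1/2}\log^5 d\le\eta\le\log^{-5}d$. We write $\mathbb E_m h=\frac1m\sum_i h(x_i)$. "W.h.p." means with probability tending to $1$ as $d\to\infty$. Terms $o(1)$ may depend on fixed parameters, but are uniform over examples, neurons and networks.

**Neural networks and margins.** Let $\mathcal F$ be the set of networks of any finite width of the form
$$f(x)=\sum_j a_j\sigma(w_j^\top x+b_j),\qquad \|w_j\|^2+b_j^2=1,\qquad \sum_j|a_j|\le1 .$$
If $\mathcal N_\theta$ is any depth-2 ReLU network with parameter vector $\theta\ne0$, then $2\mathcal N_\theta/\|\theta\|^2\in\mathcal F$ by the AM–GM inequality. This rescaling preserves all predictions. We define
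$$\gamma(f)=\min_i y_if(x_i),\qquad \gamma^*=\sup_{f\in\mathcal F}\gamma(f).$$
We call $f\in\mathcal F$ a *$\delta$-maximizer* if $\gamma(f)\ge(1-\delta)\gamma^*$.

**Robustness.** A perturbation $z$ *flips* example $i$ if $y_if(x_i+z)\le0$. W.h.p. some network of width $m$ cannot be flipped at any example by a perturbation of norm at most $\sqrt d/8$ (Vardi et al., 2022, Theorem 3.1 and Lemma 3.1).

**Gradient flow and implicit bias.** With the logistic or exponential loss, gradient flow that reaches small loss converges in direction to a KKT point of
$$\min_\theta \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_i\mathcal N_\theta(x_i)\ge1\ \text{ for all } i \tag{1}$$
(Lyu and Li, 2020; Ji and Telgarsky, 2020). Solving (1) amounts to maximizing $\gamma$ at the given width. The optimal margin is approached by minimizers of the weakly regularized loss (Wei et al., 2019). Under regularity and convergence assumptions, it is also approached by gradient flow at infinite width (Chizat and Bach, 2020). These facts motivate our hypothesis, and the proofs do not use them.

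## 3 Near-maximizers that resist smaller perturbations exist

We begin with the example that limits any extension of the non-robustness theorem.

**Theorem 3.1.** *For all $\delta,\epsilon\in(0,1)$ there is $c>0$ such that w.h.p. some $\delta$-maximizer $f$ of width at most $d$ has the following properties.*

*(a) No example is flipped by any perturbation of norm at most $c\,d/\sqrt m$.*

*(b) Every $z$ with $\|z\|\le c\,d^{3/4}/m^{1/4}$ flips at most $\epsilon m$ examples.*

*(c) For every $z$ with $\|z\|\le c\sqrt d$, at most $(\frac12+\epsilon)m$ indices satisfy $y_if(x_i-y_iz)\le0$.*

The network spreads its neurons over many directions. We call $f$ *$K$-isotropic* if
$$f(x)=\tfrac12\sum_j a_j|w_j^\top x|,\qquad \|w_j\|=1,\qquad\sum_j|a_j|\le1,\qquad \sum_j|a_j|w_jw_j^\top\preceq \tfrac Kd I .$$
Such a network is in $\mathcal F$, because $|z|=\sigma(z)+\sigma(-z)$. By Cauchy–Schwarz it is $\sqrt{K/d}$-Lipschitz. Let
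$$\kappa(q)=\frac{(1-q^2)^{-1/4}}{\sqrt{2\pi}},\qquad \kappa_*=\int_0^1\kappa(q)\,dq=0.4779\ldots$$
The next two statements are proved in Appendices C and D.

**Proposition 3.2.** *W.h.p. $\gamma^*=(\kappa_*+o(1))\eta$. For every $\delta\in(0,1)$ there is $K$ such that w.h.p. some $K$-isotropic network of width at most $d$ is a $\delta$-maximizer.*

**Lemma 3.3.** *Fix $K,c>0$. Let $\mu_f(z)=\mathbb E[f(x+z)-f(x)]$, where $x$ is uniform on $\sqrt d\,\mathbb S^{d-1}$. If $f$ is $K$-isotropic, then $\mu_f$ is even and $|\mu_f(z)|\le K\|z\|^2/d$. W.h.p., all such $f$ and all $\|z\|\le c\sqrt d$ satisfy*
$$\mathbb E_m\big|f(x+z)-f(x)-\mu_f(z)\big|\le (Cc\sqrt K+o(1))\,\eta .$$

*Proof of Theorem 3.1.* We may assume $\delta\le\frac12$. Take $f$ from Proposition 3.2, so that $\gamma(f)\ge\eta/5$. By the Lipschitz bound, flipping an example requires norm at least $\eta\sqrt d/(5\sqrt K)=d/(5\sqrt{Km})$. This gives (a).

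In (b) we have $\|z\|^2\le c^2d\eta$. Lemma 3.3 gives
$$\mathbb E_m|f(x+z)-f(x)|\le(Cc\sqrt K+Kc^2+o(1))\eta.$$
For small $c$, the claim follows from Markov's inequality.

For (c), suppose that $\mu_f(z)=\mu_f(-z)\ge0$. A positive example flipped by $-z$ satisfies $|f(x_i-z)-f(x_i)-\mu_f(-z)|\ge\eta/5$. For small $c$, Lemma 3.3 allows at most $\epsilon m/2$ such examples. There are only $(\frac12+o(1))m$ negative examples. If $\mu_f(z)<0$, exchange the classes. ∎

## 4 Every near-maximizer is non-robust

We now match parts (a) and (b) of Theorem 3.1. The perturbations are built from the matrix
$$A=\frac1{\sqrt{md}}\sum_{i=1}^m y_i\,(x_ix_i^\top-I).$$

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there are $\delta,L>0$ such that the following holds w.h.p., with $t=L\eta$. We have $\|A\|\le3$, and every $\delta$-maximizer $f$ has the following properties.*

*(a) The perturbations $z_i=-t\,y_iAx_i$ have norm at most $3Ld/\sqrt m$, and $y_if(x_i+z_i)\le-\gamma^*$ for all but $\epsilon m$ indices.*

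*(b) Let $s\in\{-1,1\}$, and draw $z_s\sim N\big(0,\,(I+t(3I+sA))^2-I\big)$. With probability at least $1-\epsilon$, we have $\|z_s\|\le3\sqrt L\,d^{3/4}/m^{1/4}$, and $s\,f(x_i+z_s)\ge\gamma^*$ for all but $\epsilon m$ indices.*

**Example 1.** Consider two sample sizes.

- Let $m=d^{1.5}$, the largest size in the experiments of Vardi et al. (2022). The tight perturbation size is $\Theta(d^{1/4})$ per example and $\Theta(d^{3/8})$ per class.
- Let $m=d\log^{10}d$. Extrapolating the rate $\sqrt{d/m}$ would predict perturbations of size $o(1)$. In fact, some near-maximizers are robust up to radius $\Omega(\sqrt d/\log^5d)$.

Three features of the original theorem survive:

- The width is unrestricted. By Proposition 3.2, the theorem covers every global optimum of (1) at every width $k\ge d$.
- The perturbations are transferable, since they are computed from the dataset without access to the network.
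- The perturbed points are misclassified with the full margin.

A much weaker margin still leaves a constant fraction of the examples vulnerable.

**Theorem 4.2.** *There are absolute constants $c_0,L_0>0$ such that w.h.p., for every $f\in\mathcal F$ with $\gamma(f)\ge\frac23\gamma^*$, the perturbations $-L_0\eta\,y_iAx_i$ flip at least $c_0m$ examples.*

## 5 Proof sketch

This section is informal. The complete proofs are in the appendices.

### 5.1 A simple example

All three scales appear for the quadratic function $Q(x)=x^\top Ax/d$. The $i$-th term of $A$ dominates $Q(x_i)$, so $Q(x_i)\approx y_i\eta$.

Replacing $x_i$ by $x_i-ty_iAx_i$ lowers $y_iQ$ by order $t$. It therefore suffices to take $t$ of order $\eta$, which gives a perturbation of size $\eta\sqrt d=d/\sqrt m$.

A common shift $z$ changes most outputs by about $z^\top Az/d$. This reaches order $\eta$ when $\|z\|\approx\sqrt{d\eta}=d^{3/4}/m^{1/4}$. The shifts $z$ and $-z$ move the outputs in the same direction, so they cannot flip both classes.

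### 5.2 A near-maximizer must use the matrix $A$

When $m\gg d$, the affine part of a neuron does not help to fit the labels. After removing it, we call the neuron's normalized correlation with the labels its *energy*. The average margin of a network is about $\eta$ times the weighted energy of its neurons.

The largest energy is $\kappa_*\approx0.478$. The part of the energy that does not come from $A$ is at most $0.302$. Hence most positive neurons of a near-maximizer have $w^\top Aw$ bounded away from zero and positive, and most negative neurons have it bounded away from zero and negative.

Gaussian integration by parts then shows that all these neurons contribute with the same sign to the derivative of $f$ in the direction $Ax$. To show that the sum is large at almost every input, we use that $f$ is small in $L^2$. This prevents its neurons from clustering.

### 5.3 Spreading the neurons costs almost no margin

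We generate a neuron by a Gaussian random walk whose steps have covariance at most a constant times $I/d$. At each step, we choose the covariance to give slightly more variance along the positive examples and slightly less along the negative ones. Since ReLU is convex, this raises the expected margin of every example. The best possible gains add up to $\kappa_*\eta$. Averaging independent walks gives the network.

## 6 Discussion

For $d\ll m\ll d^2$, a near-maximal margin forces adversarial examples, and we found their size up to constant factors. The mechanism differs from the one for nearly orthogonal data, where the attack uses the difference between the class means. Here it uses the difference between the second moments.

In the experiments of Vardi et al. (2022), the direction $\sum_i y_ix_i$ remains effective for $m>d$. Theorem 3.1(c) shows that if this persists asymptotically, it cannot be deduced from the leading order of the margin. Whether exact optima or limits of gradient flow admit smaller perturbations remains open. We also leave open the range $m\ge d^2$, and the best constant in place of $\frac23$ in Theorem 4.2.

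## A Preliminaries on empirical processes

We use three standard facts.

**(F1)** If $F$ is $L$-Lipschitz on a product of copies of $\sqrt d\,\mathbb S^{d-1}$, for the Euclidean distance, then $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(CL^2)}$ (Ledoux, 2001).

**(F2)** A matrix with $n$ independent rows in $\mathbb R^d$, each of subgaussian norm at most $L$, has norm at most $CL(\sqrt n+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Our inputs have subgaussian norm at most $C$.

**(F3)** Let $g_\tau(x,y)$ be continuous in $\tau$, which ranges over a set of diameter $O(1)$ in $\mathbb R^{O(d)}$. Suppose that $g_\tau$ and $g_\tau-g_{\tau'}$ have subexponential norms $O(1)$ and $O(\|\tau-\tau'\|)$. Then $X_\tau=\frac1m\sum_i g_\tau(x_i,y_i)-\mathbb Eg_\tau$ satisfies, for $\varepsilon\le\frac12$,
$$\mathbb E\sup_\tau|X_\tau|=O(\eta),\qquad \mathbb E\sup_{\|\tau-\tau'\|\le\varepsilon}|X_\tau-X_{\tau'}|=O(\eta\,\varepsilon\log(1/\varepsilon)).$$
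To see this, chain along $2^{-k}$-nets of size $e^{O(dk)}$. By Bernstein's inequality, level $k$ contributes $O(2^{-k}k\eta)$.

We couple a uniform input $x$ with $G$ by $G=\varrho x$. Here $\varrho=\|G\|/\sqrt d$ is independent of $x$, and $\varrho-1$ and $\log\varrho$ are $O(d^{-1/2})$ in every fixed $L^p$. In each use of (F3) below, this coupling lets us replace $x$ by $G$ in expectations, with a uniform error $o(1)$. For a unit vector $u$, the density of $u^\top x$ at $z$ is symmetric, decreasing in $|z|$, and at most $\min\{1,1/|z|\}$.

Consider the following classes:

- $\mathcal G_1$ consists of the neurons $\sigma(w^\top x+b)$ with $\|w\|^2+b^2=1$.
- $\mathcal G_2$ consists of the indicators of intersections of at most two halfspaces.
- $\mathcal G_3$ consists of the functions $(v^\top x)\mathbb 1(w^\top x+b>0)$ with $\|v\|\le1$.

Let $\overline{\mathcal G}_k$ be the set of integrals of members of $\mathcal G_k$ against signed measures of total variation at most $1$.

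**Lemma A.1.** *Let $\chi$ be a deterministic $1$-Lipschitz function, possibly depending on $d$. Put*
$$\Delta_k=\sup_{h\in\overline{\mathcal G}_k}|\mathbb E_m\chi(h)-\mathbb E\chi(h(G))|.$$
*Then $\mathbb E\Delta_1,\mathbb E\Delta_2\le C\eta$ and $\mathbb E\Delta_3\le C\sqrt\eta$. Also, $\Delta_1\le C\eta$ w.h.p.*

*Proof.* By symmetrization, contraction and convexity,
$$\mathbb E\Delta_k\le4\,\mathbb E\sup_{g\in\mathcal G_k}\Big|\frac1m\sum_iy_ig(x_i)\Big|+\sup_{g\in\mathcal G_k}\mathbb E|g(x)-g(G)|.$$
The first term is at most $C\eta$ for $k=1$, by contraction. The same holds for $k=2$, since the VC dimension is $O(d)$ (Vershynin, 2018, Section 8.3). The second term is at most $\mathbb E|\varrho-1|$ for $k=1$. For $k=2$ it is at most $C\,\mathbb E|\log\varrho|$, by the density bound. Both are $O(d^{-1/2})=o(\eta)$.

For $k=3$, clip $v^\top x$ to $[-T,T]$. The clipped function lies in $2T\,\overline{\mathcal G}_2$, and the error is at most $(v^\top x)^2/T$. By (F2), the right-hand side is at most $CT\eta+C/T$. Take $T=\eta^{-1/2}$.

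Finally, $\Delta_1$ is $m^{-1/2}$-Lipschitz in the inputs, so (F1) gives the last claim. ∎

## B The energy of a neuron

We use the following consequence of Theorem 1 of Chen and Sen (2017). Let $\xi(q)=\sum_{p\ge2}c_pq^p$ be a polynomial with $c_p\ge0$. Let $X$ be the centered Gaussian process on $\mathbb S^{d-1}$ with covariance $\xi(u^\top u')/d$. For every continuous, concave, non-increasing $\zeta:[0,1]\to(0,\infty)$,
$$\limsup_{d\to\infty}\mathbb E\max_uX_u\le\mathcal P(\xi,\zeta):=\frac12\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)dq. \tag{2}$$
In their notation, $\zeta(q)=L-\int_0^q\alpha$.

**Lemma B.1.** *Fix $\phi$, the sum of a Lipschitz function and a quadratic polynomial, with $\mathbb E\phi(Z)=\mathbb EZ\phi(Z)=0$. Let $\xi(q)=\sum_{p\ge2}\hat\phi_p^2q^p$, where $\hat\phi_p$ are its orthonormal Hermite coefficients. For each $\zeta$ as above, w.h.p.*
$$\sup_{\|u\|=1}\Big|\frac1{\sqrt{md}}\sum_iy_i\phi(u^\top x_i)\Big|\le\mathcal P(\xi,\zeta)+o(1).$$
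*In particular, the supremum is at most $(\mathbb E\phi'(Z)^2)^{1/2}+o(1)$.*

*Proof.* By (F3) and symmetry, it suffices to bound the one-sided maximum over an $\varepsilon$-net $T$ with $|T|\le(3/\varepsilon)^d$, for each fixed $\varepsilon$. We use Lindeberg's method, as in Chatterjee (2005).

Fix $\beta_0>0$, let $\beta=\beta_0d$, and set $F(h)=\beta^{-1}\log\sum_{u\in T}e^{\beta h_u}$. Then
$$0\le F(h)-\max_uh_u\le\log(3/\varepsilon)/\beta_0.$$
Write $\langle\cdot\rangle_h$ for the average with weights proportional to $e^{\beta h_u}$. Taylor's theorem gives
$$F(h+v)=F(h)+\langle v\rangle_h+\tfrac\beta2\big(\langle v^2\rangle_h-\langle v\rangle_h^2\big)+O\Big(\beta^2\sup_{0\le\lambda\le1}\langle|v|^3\rangle_{h+\lambda v}\Big).$$

Let $v_i=(y_i\phi(u^\top x_i)/\sqrt{md})_{u\in T}$. Let $\tilde v_i$ be independent centered Gaussian vectors with covariance $\xi(u^\top u')/(md)$. Both kinds of vectors are centered, and their covariances differ by $o(1/(md))$ in each entry. By Jensen's inequality,
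$$\sup_{0\le\lambda\le1}\langle|v|^k\rangle_{h+\lambda v}\le\langle|v|^ke^{\beta|v|}\rangle_h\,\langle e^{\beta|v|}\rangle_h .$$
Suppose that $v$ is $v_i$ or $\tilde v_i$, and that $h$ is independent of $v$. The variables $\sqrt{md}\,v_u$ are uniformly subexponential, and $\beta/\sqrt{md}=\beta_0\eta\to0$. By Hölder's inequality, the right-hand side has expectation $O((md)^{-k/2})$ for $k=2,3$.

Replacing the vectors one at a time therefore gives
$$\Big|\mathbb EF\Big(\sum_iv_i\Big)-\mathbb EF\Big(\sum_i\tilde v_i\Big)\Big|\le o(\beta_0)+O(\beta_0^2\eta)=o(1).$$
The case $k=2$ and the Efron–Stein inequality give $\operatorname{Var}F(\sum_iv_i)=O(1/d)$.

Split the Gaussian process into independent parts, corresponding to the degrees $p\le P$ and $p>P$ of $\xi$. By (2), the first has expected maximum at most $\mathcal P(\xi,\zeta)+o(1)$. Since $1-q^p\le p(1-q)$, Sudakov–Fernique comparison with a linear process bounds that of the second by $(\sum_{p>P}p\hat\phi_p^2)^{1/2}$. This tends to $0$, because $\xi'(1)=\mathbb E\phi'(Z)^2<\infty$. Letting $P,\beta_0\to\infty$ proves the first claim. For the second, take $\zeta=\xi'(1)^{-1/2}$. ∎

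For a neuron with $\|w\|^2+b^2=1$, write $w=ru$ with $r\ge0$ and $\|u\|=1$. Put $\tau=b/r$. The Hermite expansion of the neuron is
$$\sigma(rz+b)=\alpha_0+\alpha_1z+\alpha_2(z^2-1)+\psi(z),\qquad \alpha_1=r\Phi(\tau),\quad\alpha_2=\tfrac12r\varphi(\tau)\le0.2,$$
where $\psi$ contains the degrees $p\ge3$. If $r=0$, only $\alpha_0$ is nonzero. Define
$$R(w,b)=\frac1{\sqrt{md}}\sum_iy_i\psi(u^\top x_i),\qquad H(w,b)=\alpha_2\,u^\top Au+R(w,b).$$
We call $H$ the *energy* of the neuron. Let $\kappa_0=(\frac14-\frac1{2\pi})^{1/2}=0.3014\ldots$

**Lemma B.2.** *W.h.p. $\|A\|\le2+o(1)$, and all neurons satisfy $|H|\le r\kappa_*+o(1)$ and $|R|\le\kappa_0+o(1)$.*

*Proof.* For $A$, apply Lemma B.1 to $z^2-1$. The coefficients $\alpha_k$ are Lipschitz in $(r,b)$. So by (F3), it suffices to prove the other claims for each fixed $(r,b)$ with $r>0$.

For $H$, take $\phi=\alpha_2(z^2-1)+\psi$. If $Z,Z'$ have correlation $q$, then $\xi'(q)=r^2(\Pr(Z,Z'>-\tau)-\Phi(\tau)^2)$. The derivative of this probability in $q$ is the joint density at $(-\tau,-\tau)$. Hence
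$$\xi''(q)=r^2\kappa(q)^2e^{-\tau^2/(1+q)}\le r^2\kappa(q)^2.$$
The function $1/\kappa$ is concave and decreasing on $[0,1]$. Take $\zeta=1/(r\kappa)+\varepsilon$ and let $\varepsilon\to0$.

For $R$, we have
$$\mathbb E\psi'(Z)^2=r^2\Big(\tfrac14-\big(\Phi(\tau)-\tfrac12\big)^2-\varphi(\tau)^2\Big)\le\kappa_0^2 .$$
Indeed, $(\Phi-\frac12)^2+\varphi^2$ is even, and its derivative $2\varphi\,(\Phi-\frac12-\tau\varphi)$ is nonnegative for $\tau\ge0$. ∎

**Lemma B.3.** *W.h.p., every $f\in\mathcal F$ with $\gamma(f)\ge0$ satisfies*
$$\mathbb E_m|f|=\frac1m\sum_iy_if(x_i)=\eta\Big(\sum_ja_jH(w_j,b_j)+o(1)\Big).$$
*Consequently $\gamma^*\le(\kappa_*+o(1))\eta$. Moreover, $\mathbb E_m|f|\le\eta$ and $\|f\|_{L^1}\le C_1\eta$ for an absolute constant $C_1\ge1$.*

*Proof.* Let $p(x)=\frac1m\sum_ly_l(1+x_l^\top x)$. The squared norm of its coefficient vector has mean $(d+1)/m$ and variance $O(d/m^2)$. So that norm is at most $2\eta$ w.h.p. Separating the term $l=i$ and using subgaussian tails gives $\max_i|p(x_i)|\le C\eta\sqrt{\log d}=o(1)$ w.h.p.

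For a neuron $g$, applying (F3) to products of neurons and affine functions gives
$$\mathbb E_m[pg]=\mathbb E[p(G)g(G)]+o(\eta)=\frac1m\sum_iy_i(\alpha_0+\alpha_1u^\top x_i)+o(\eta).$$
Therefore $\frac1m\sum_i(y_i-p(x_i))g(x_i)=\eta(H+o(1))$. Summing over the neurons,
$$\frac1m\sum_i\big(1-y_ip(x_i)\big)\,y_if(x_i)=\eta\Big(\sum_ja_jH(w_j,b_j)+o(1)\Big).$$
All terms $y_if(x_i)$ are nonnegative, and their coefficients are $1+o(1)$. This proves the identity. The remaining claims follow from Lemma B.2 and from Lemma A.1 with $\chi=|\cdot|$. ∎

## C Proof of Proposition 3.2

Let $\ell=\log d$, $Y_i=x_ix_i^\top-I$ and $M(\lambda)=\sum_i\lambda_iY_i$. Call $\lambda\in\mathbb R^m$ *flat* if $\|\lambda\|_\infty\le\|\lambda\|/\sqrt{d\ell}$.

**Lemma C.1.** *Uniformly over deterministic flat unit vectors $\lambda$, the spectral distribution of $W=M(\lambda)/\sqrt d$ converges in probability to the semicircle law on $[-2,2]$.*

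*Proof.* On traceless symmetric matrices, $Y_i$ is centered with covariance $\frac{2d}{d+2}$ times the identity. Replace each $Y_i$ by a Gaussian matrix with this covariance. Then $W$ becomes $\sqrt{d/(d+2)}$ times the traceless part of a normalized GOE matrix, and Wigner's theorem applies.

Fix $\omega\in\mathbb R$. By Duhamel's formula and Hölder's inequality, the $k$-th derivative of $\frac1d\operatorname{tr}e^{\mathrm i\omega W}$ in a direction $Y$ is bounded by $|\omega|^k\frac1d\operatorname{tr}|Y|^k$. Both $Y_i$ and its replacement have $\mathbb E\operatorname{tr}|Y|^3\le Cd^3$. So the replacements change the expectation by $O(\sqrt d\sum_i|\lambda_i|^3)=O(\ell^{-1/2})$. Changing $x_i$ changes the statistic by $O(|\lambda_i|/\sqrt d)$, so its variance is $O(1/d)$. ∎

Let $\mathcal K=\{\Sigma:\operatorname{tr}\Sigma=1,\ 0\preceq\Sigma\preceq\frac KdI\}$.

**Lemma C.2.** *For every $\varepsilon\in(0,1)$ there is $K\ge2$ such that, for each fixed $R_0$, the following holds w.h.p. Whenever $\|\beta\|\le2(1-\varepsilon)\sqrt d$ and $\|\beta\|_\infty\le R_0\eta$, some $\Sigma\in\mathcal K$ satisfies $x_i^\top\Sigma x_i=1+\beta_i$ for all $i$.*

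*Proof.* For $\Sigma\in\mathcal K$ we have $\langle\Sigma,Y_i\rangle=x_i^\top\Sigma x_i-1$. By convex separation, it suffices to show
$$\Lambda(\lambda):=\max_{\Sigma\in\mathcal K}\langle\Sigma,M(\lambda)\rangle\ge\lambda^\top\beta\qquad\text{for all }\lambda\in\mathbb R^m.$$

*Step 1: splitting $\lambda$.* Let $n_0=\lceil d/\ell^2\rceil$, and order the coordinates by decreasing $|\lambda_i|$. Write $\lambda_{>j}$ for $\lambda$ with its first $j$ coordinates set to zero. Let $J$ index the first $n_0$ coordinates, and put $\lambda'=\lambda_{>n_0}$. Let $\lambda''=\lambda_{>j_*}$, where $j_*\ge n_0$ is the least index that gives a flat vector, possibly zero. Set
$$T_1=\|\lambda_J\|_1,\qquad T_2=\sqrt d\,\|\lambda''\|.$$

Suppose that $j_*>n_0$. Then $\|\lambda'\|\le\sqrt{d\ell}\,T_1/n_0$. For $n_0\le j<j_*$, the failure of flatness also gives
$$\|\lambda_{>j}\|-\|\lambda_{>j+1}\|\ge\frac{\lambda_{j+1}^2}{2\|\lambda_{>j}\|}\ge\frac{|\lambda_{j+1}|}{2\sqrt{d\ell}}.$$
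Summing yields $\|\lambda'-\lambda''\|_1\le2\ell^3T_1$. Since $\eta\ell^3\to0$, we obtain in all cases
$$\sqrt d\,\|\lambda'\|\le T_2+\ell^{5/2}T_1,\qquad \lambda^\top\beta\le o(T_1)+(2-2\varepsilon)T_2. \tag{3}$$

*Step 2: the large coordinates.* Write $\langle Y_i,Y_j\rangle=d(d-1)(I+Q)_{ij}$, where $Q$ has zero diagonal. Since $\langle Y_i,Y_j\rangle=(x_i^\top x_j)^2-d$, we have $\max_{ij}|Q_{ij}|\le C\ell/d$ both w.h.p. and in $L^2$.

Up to scaling, the $Y_i$ are independent isotropic vectors of equal norm, in a space of dimension larger than $m$. For such vectors, Theorem 5.62 of Vershynin (2012) states that
$$\mathbb E\|Q\|\le C\Big(\log m\cdot\mathbb E\max_i\sum_jQ_{ij}^2\Big)^{1/2}.$$
The right-hand side is at most $C\ell^{-7/2}$, so $\|Q\|\le\ell^{-3}$ w.h.p.

By (F2) and a union bound, w.h.p. $\|\sum_{i\in J}x_ix_i^\top\|\le Cd$ for all sets $J$ of size $n_0$. Hence, for a small absolute constant $c_1>0$,
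$$\frac Id+\frac{c_1}{d(d-1)}\sum_{i\in J}\operatorname{sign}(\lambda_i)Y_i\in\mathcal K .$$
Testing with this matrix and using (3),
$$\Lambda(\lambda)\ge c_1\Big(T_1-\frac{Cn_0\ell}{d}T_1-\sqrt{n_0}\,\|Q\|\|\lambda'\|\Big)\ge c_1T_1-o(T_1+T_2). \tag{4}$$

*Step 3: the remaining coordinates.* Fix a set $J$ of size $n_0$ and a vector $\lambda'$ vanishing on $J$. Let $\Lambda_J(\lambda')$ be the maximum of $\langle\Sigma,M(\lambda')\rangle$ over those $\Sigma\in\mathcal K$ with $\Sigma x_i=x_i/d$ for all $i\in J$. These matrices satisfy $\langle\Sigma,Y_i\rangle=0$ on $J$. So in the splitting of Step 1, $\Lambda(\lambda)\ge\Lambda_J(\lambda')$.

Condition on $(x_i)_{i\in J}$. By rotation invariance, the conditional mean $\bar\Lambda_J(\lambda')$ is deterministic. The function $\Lambda_J(\lambda')$ is $2K\|\lambda'\|/\sqrt d$-Lipschitz in the other inputs. By (F1), it deviates from its mean by more than $\frac12\ell^{-4}\sqrt d\,\|\lambda'\|$ with probability at most $2\exp(-d^2/(CK^2\ell^8))$.

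Take a union bound over $J$ and over a $1/m$-net of unit vectors $\lambda'$. There are at most $e^{Cm\ell}\le e^{Cd^2/\ell^9}$ choices. Both $\Lambda_J$ and $\bar\Lambda_J$ are $K\sqrt m$-Lipschitz in $\lambda'$. Thus w.h.p., for all $J$ and $\lambda'$,
$$\Lambda_J(\lambda')\ge\bar\Lambda_J(\lambda')-\ell^{-4}\sqrt d\,\|\lambda'\|. \tag{5}$$

Jensen's inequality gives $\bar\Lambda_J(\lambda')\ge\bar\Lambda_J(\lambda'')$. We claim that the latter is at least $(2-\varepsilon)T_2$ when $K$ is large. Assume $\lambda''\neq0$, and put $W=M(\lambda'')/T_2$ and $n_1=\lceil d/K\rceil$. Let $P$ be the projection onto the span of $(x_i)_{i\in J}$. Let $\Pi$ be the projection onto the top $n_1$ eigenvectors of the compression of $W$ to $\ker P$. The matrix
$$\Sigma=\frac Pd+\Big(1-\frac{n_0}d\Big)\frac\Pi{n_1}$$
is admissible, and $\mathbb E\langle P,W\rangle=0$.

By Lemma C.1 and interlacing, $\langle\Pi,W\rangle/n_1\ge2-\varepsilon/2$ w.h.p. once $K=K(\varepsilon)$ is large. This variable has second moment at most $\mathbb E\operatorname{tr}W^2/n_1\le K$, so the claim follows. Together with (3) and (5), it gives
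$$\Lambda(\lambda)\ge(2-\varepsilon)T_2-o(T_1+T_2). \tag{6}$$

Average (4) and (6) with weights $\varepsilon/4$ and $1-\varepsilon/4$. The result is
$$\Lambda(\lambda)\ge\tfrac{\varepsilon c_1}4T_1+(2-\tfrac32\varepsilon)T_2-o(T_1+T_2).$$
By (3), this is at least $\lambda^\top\beta$ for large $d$. ∎

*Proof of Proposition 3.2.* Fix $\varepsilon\in(0,\frac14)$. Choose $n$ such that $\frac1n\sum_{k=0}^{n-1}\kappa(q_k)\ge(1-\varepsilon)\kappa_*$, where $q_k=k/n$. Put $v_k=1-q_k$. A Gaussian integral gives
$$\mathbb E\,\varphi_{1-q}(\sqrt q\,Z)^2=\kappa(q)^2. \tag{7}$$
By (F3), w.h.p. all $k<n$ and $\|w\|\le2$ satisfy
$$\mathbb E_m\varphi_{v_k}(w^\top x)^2=\mathbb E\,\varphi_{v_k}(\|w\|Z)^2+o(1). \tag{8}$$
Fix a dataset satisfying (8) and Lemma C.2 with $R_0=2\sqrt n$. All randomness below belongs to the construction.

*The walk.* For each $s\in\{-1,1\}$, start from $W_0=0$. Call $W_k$ *typical* if $\mathbb E_m\varphi_{v_k}(W_k^\top x)^2\le(1+\varepsilon)^2\kappa(q_k)^2$. In that case set
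$$\beta_{k,i}=2(1-2\varepsilon)\,\eta\,s\,y_i\,\frac{\varphi_{v_k}(W_k^\top x_i)}{\kappa(q_k)},$$
and otherwise set $\beta_k=0$. Lemma C.2 applies to $\beta_k$. Let $\Sigma_k$ be the solution of least Frobenius norm, and draw $W_{k+1}-W_k\sim N(0,\Sigma_k/n)$.

The martingale $\|W_k\|^2-q_k$ has variance $O(K/d)$. By (7) and (8), each $W_k$ is therefore typical with probability $1-o(1)$. For each $i$, we can write
$$W_k^\top x_i=\sum_{l<k}\sqrt{(1+\beta_{l,i})/n}\;Z_l$$
with independent standard Gaussians $Z_l$. So $W_k^\top x_i$ is within $O(\eta)$ in $L^2$ of an $N(0,q_k)$ variable, uniformly in $i$.

*The gain at each example.* Since $v_k\ge1/n$ for $k<n$, Taylor's theorem in the variance gives
$$\begin{aligned}\mathbb E\big[\sigma_{v_{k+1}}(W_{k+1}^\top x_i)\mid W_k\big]&=\sigma_{v_k+\beta_{k,i}/n}(W_k^\top x_i)\\&=\sigma_{v_k}(W_k^\top x_i)+\frac{\beta_{k,i}}{2n}\varphi_{v_k}(W_k^\top x_i)+O(\eta^2).\end{aligned}$$
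Also $\mathbb EW_n=0$, so $\mathbb E\sigma(W_n^\top x_i)=\frac12\mathbb E|W_n^\top x_i|$. Summing over $k$ and using (7), we get for every $i$
$$s\,y_i\Big(\tfrac12\mathbb E|W_n^\top x_i|-\sigma_1(0)\Big)\ge\big((1-3\varepsilon)\kappa_*-o(1)\big)\eta. \tag{9}$$

*Sampling.* Let $V^s=W_n\,\mathbb 1(|\|W_n\|-1|\le\varepsilon)$. The discarded event has probability $O(1/d)$. By Cauchy–Schwarz, replacing $W_n$ by $V^s$ changes (9) by $O(d^{-1/2})=o(\eta)$. Draw $N=\lfloor d/4\rfloor$ independent copies for each sign, and put
$$f(x)=\frac1{4N(1+\varepsilon)}\sum_{s=\pm1}\sum_{j=1}^N s\,|(V_j^s)^\top x|.$$
This network is in $\mathcal F$ and has width at most $d$.

The increments of the walk are conditionally Gaussian. Hence $V^s$ has subgaussian norm at most $C\sqrt{K/d}$, and each $(V^s)^\top x_i$ has subgaussian norm at most $C$. The nonzero $V_j^s$ have norm at least $\frac12$, so by (F2) the network is $CK$-isotropic with probability $1-o(1)$.

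With probability $1-o(1)$, every $f(x_i)$ is also within $C\sqrt{\ell/d}=o(\eta)$ of its mean. The terms $\sigma_1(0)$ in (9) cancel between the two signs. Therefore
$$\gamma(f)\ge\Big(\frac{1-3\varepsilon}{1+\varepsilon}\,\kappa_*-o(1)\Big)\eta.$$
Since $\varepsilon$ is arbitrary, the upper bound in Lemma B.3 completes the proof. ∎

## D Proof of Lemma 3.3

For a unit vector $w$, the function $a\mapsto\mathbb E|w^\top x+a|$ is even, and its second derivative lies in $[0,2]$. Thus $\mu_f$ is even and $|\mu_f(z)|\le\sum_j|a_j|(w_j^\top z)^2\le K\|z\|^2/d$.

For any $f\in\mathcal F$,
$$f(x+z)-f(x)=\sum_ja_j(w_j^\top z)\int_0^1\mathbb 1\big(w_j^\top x+b_j+\lambda w_j^\top z>0\big)\,d\lambda. \tag{10}$$
If $f$ is $K$-isotropic and $\|z\|\le c\sqrt d$, this is a combination of halfspace indicators with total weight at most $c\sqrt K$.

For fixed $\varsigma\in\{-1,1\}^m$, let $X_\varsigma$ be the supremum, over all such $f$ and $z$, of
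$$\frac1m\sum_i\varsigma_i\big(f(x_i+z)-f(x_i)-\mu_f(z)\big).$$
Symmetrization and the VC bound give $\mathbb EX_\varsigma\le Cc\sqrt K\eta$. The variable $X_\varsigma$ is $2\sqrt{K/(md)}$-Lipschitz in the inputs. By (F1), it exceeds its mean by $C\sqrt{K/d}=o(\eta)$ with probability at most $2e^{-m}$. A union bound over the $2^m$ sign vectors finishes the proof. ∎

## E Proofs of Theorems 4.1 and 4.2

For a symmetric matrix $B$, the derivative of $f$ in the direction $Bx$ is
$$D_f^B(x)=\sum_ja_j\,\mathbb 1(w_j^\top x+b_j>0)\,w_j^\top Bx .$$
The first lemma does not involve the dataset.

**Lemma E.1.** *For every $\epsilon\in(0,1)$ there are $c,\delta_0>0$, independent of $d$, with the following property. Let $B$ be symmetric with $\|B\|\le3$. Let $f(x)=\sum_ja_j\sigma(u_j^\top x)$, with unit vectors $u_j$, and suppose that*
$$\tfrac12\le\sum_j|a_j|\le1,\qquad \operatorname{sign}(a_j)\,u_j^\top Bu_j\ge\tfrac12\ \text{ for all } j,\qquad\|f\|_{L^2}\le\delta_0 .$$
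*Then $\Pr(D_f^B(G)\le c)\le\epsilon$.*

*Proof.* We will choose $c$, then $\rho\in[\frac12,1)$, then $\nu>0$, and finally $\delta_0$. Constants $C_\rho$ depend only on $\rho$.

*Step 1: integration by parts.* Let $f_\rho(x)=\sum_ja_j\sigma_{1-\rho^2}(\rho u_j^\top x)$. This is $f$ with its Hermite component of degree $p$ multiplied by $\rho^p$. Put $V=B\nabla f_\rho$. Applying Cauchy–Schwarz to each neuron,
$$\|D_f^B-x^\top V\|_{L^1}\le3\,\omega(\rho),\qquad \omega(\rho)^2=\mathbb E\Big(\mathbb 1(Z>0)-\rho\,\Phi\big(\rho Z/\sqrt{1-\rho^2}\big)\Big)^2 .$$
Here $\omega(\rho)\to0$ as $\rho\to1$. Gaussian integration by parts gives
$$\|x^\top V-\operatorname{div}V\|_{L^2}^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2\le9\delta_0^2\max_p p^2\rho^{2p}.$$
By the sign hypothesis,
$$\operatorname{div}V=\rho^2\sum_ja_j(u_j^\top Bu_j)\,\varphi_{1-\rho^2}(\rho u_j^\top x)\ge\frac{k(x)}8,\qquad k(x):=\sum_j|a_j|\varphi_{1-\rho^2}(\rho u_j^\top x).$$

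*Step 2: reduction to a subspace.* Let $U$ be spanned by the eigenvectors of $\sum_j|a_j|u_ju_j^\top$ with eigenvalue above $\nu$. Then $\dim U\le1/\nu$. Let $\bar u_j$ be the projection of $u_j$ onto $U$.

Along any unit vector $e\perp U$, we have $|\partial_ek|\le C_\rho\sum_j|a_j||u_j^\top e|\le C_\rho\sqrt\nu$. Averaging $k$ over the Gaussian coordinates in $U^\perp$ gives
$$\bar k(x)=\sum_j|a_j|\,\varphi_{1-\rho^2\|\bar u_j\|^2}(\rho\,\bar u_j^\top x).$$
By the Gaussian Poincaré inequality, $\|k-\bar k\|_{L^2}\le C_\rho\sqrt\nu$. Combining this with Step 1,
$$D_f^B\ge\bar k/8-\mathrm{Err},\qquad \|\mathrm{Err}\|_{L^1}\le3\omega(\rho)+C_\rho(\delta_0+\sqrt\nu). \tag{11}$$

*Step 3: the neurons do not concentrate near $U$.* Put $\theta=1/24$. If $a_ja_l<0$, then
$$1\le|u_j^\top Bu_j-u_l^\top Bu_l|\le6\|u_j\pm u_l\|.$$
So $\|u_j\pm u_l\|\ge4\theta$, and $|u_j^\top u_l|\le1-8\theta^2$.

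Suppose that the neurons within distance $\theta$ of $U$ have total weight above $\frac14$. Cover the unit ball of $U$ by at most $(5/\theta)^{1/\nu}$ balls of radius $\theta/2$. We obtain a set of neurons of one sign, with diameter at most $3\theta$ and weight at least $\mu=\frac18(\theta/5)^{1/\nu}$. Let $e$ be one of them.

For the normalized Hermite polynomial $h_p$,
$$\mathbb E[f(G)h_p(e^\top G)]=\hat\sigma_p\sum_ja_j(u_j^\top e)^p.$$
For even $p$ we have $\hat\sigma_p\ne0$, and all neurons with the sign of $e$'s neuron contribute in the same direction. Thus
$$\mu\,(1-\tfrac92\theta^2)^p-(1-8\theta^2)^p\le\delta_0/|\hat\sigma_p| .$$
The left-hand side is positive for some even $p=p(\nu)$. This is a contradiction once $\delta_0$ is small in terms of $\nu$.

*Step 4: positivity.* By Step 3, the neurons farther than $\theta$ from $U$ have weight at least $\frac14$. Their variances in $\bar k$ lie in $[\theta^2,1]$. Let $X$ be the weighted average of $(\bar u_j^\top G)^2$ over these neurons, so that $\mathbb EX\le1$. Jensen's inequality gives $\bar k(G)\ge e^{-X/(2\theta^2)}/(4\sqrt{2\pi})$. With probability at least $1-\epsilon/2$, therefore,
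$$\bar k(G)\ge16c:=\frac{e^{-1/(\epsilon\theta^2)}}{4\sqrt{2\pi}}.$$
This $c$ depends only on $\epsilon$. Choose $\rho$, $\nu$ and $\delta_0$, in that order, so that Step 3 applies and the error bound in (11) is at most $c\epsilon/2$. Markov's inequality completes the proof. ∎

**Lemma E.2.** *For every $\epsilon\in(0,1)$ there are $c,\delta>0$ such that w.h.p. every $\delta$-maximizer satisfies*
$$\Pr\big(D_f^A(G)-3|D_f^I(G)|\le c\big)\le\epsilon .$$

*Proof.* Write $w_j=r_ju_j$, $s_j=\operatorname{sign}(a_j)$ and $H_j=H(w_j,b_j)$. By Proposition 3.2 and Lemma B.3,
$$\sum_j|a_j|s_jH_j\ge(1-\delta)\kappa_*-o(1).$$
By Lemma B.2, $s_jH_j\le\kappa_*+o(1)$. Call $j$ *good* if $s_jH_j\ge\kappa_*-\sqrt\delta$. For large $d$, we get $\sum_j|a_j|\ge1-2\delta$, and the neurons that are not good have weight at most $\sqrt\delta$.

For a good neuron and small $\delta$, Lemma B.2 gives $r_j\ge1-3\sqrt\delta$ and
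$$\alpha_2\,s_ju_j^\top Au_j\ge\kappa_*-\kappa_0-\sqrt\delta-o(1)\ge0.1 .$$
Since $0\le\alpha_2\le0.2$, it follows that $s_ju_j^\top Au_j\ge\frac12$.

Let $f_0(x)=\sum_{j\text{ good}}a_j\sigma(u_j^\top x)$. For a good neuron, $\|(w_j,b_j)-(u_j,0)\|\le3\delta^{1/4}$. The activation indicators of these two neurons differ with Gaussian probability at most $C\delta^{1/4}$. Hence
$$\|f-f_0\|_{L^2}\le C\delta^{1/4},\qquad\|D_f^B-D_{f_0}^B\|_{L^1}\le C\delta^{1/8}\quad\text{for } B\in\{A,I\}.$$

We have $\|f\|_{L^1}\le C_1\eta$ and $\|f\|_{L^4}\le C$, so $\|f\|_{L^2}=o(1)$ by interpolation. For small $\delta$, Lemma E.1 therefore applies to $f_0$ and $A$, with $\epsilon/2$ in place of $\epsilon$. Moreover $D_{f_0}^I=f_0$, so $\|D_f^I\|_{L^1}\le C\delta^{1/8}+o(1)$. Halve the constant from Lemma E.1, take $\delta$ small, and apply Markov's inequality. ∎

We next pass from derivatives to finite perturbations. For $\|B\|\le6$ and small $t\ne0$, let $h_t^B(x)=(f(x+tBx)-f(x))/t$. By (10), both $h_t^B$ and $D_f^B$ lie in $6\,\overline{\mathcal G}_3$.

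A neuron contributes differently to these two functions only if $|w^\top x+b|\le|t|\,|w^\top Bx|$. When $\|w\|^2+b^2=1$, we have $\Pr(|w^\top G+b|\le a)\le Ca$ for all $a>0$. So this event has Gaussian probability at most $C\sqrt{|t|}$. For $t=o(1)$, Cauchy–Schwarz and Lemma A.1 give w.h.p., uniformly in $f$ and $B$,
$$\|h_t^B-D_f^B\|_{L^1}=o(1),\qquad\mathbb E_m|h_t^B-D_f^B|=o(1). \tag{12}$$
Use (12) with both $t=L\eta$ and $-t$, for fixed $L$. It shows that, outside a set of $o(m)$ indices,
$$y_if(x_i-ty_iAx_i)=y_if(x_i)-t\big(D_f^A(x_i)+o(1)\big). \tag{13}$$

*Proof of Theorem 4.1.* Put $\epsilon_1=\epsilon^2/100$. Take $c,\delta$ from Lemma E.2 for $\epsilon_1$, and let $L=16C_1/(c\epsilon_1)$. Then $ct/16\ge\eta\ge\gamma^*$. By Lemma B.3 and Markov's inequality,
$$|f|\le ct/16 \tag{14}$$
at all but $\epsilon_1m$ examples. The same bound holds at $G$ with probability at least $1-\epsilon_1$.

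(a) The norm bound follows from $\|A\|\le3$. Apply Lemma A.1 to $D_f^A$, with a ramp that rises from $0$ at $c/2$ to $1$ at $c$. Together with Lemma E.2, this shows that $D_f^A(x_i)\ge c/2$ for all but $(\epsilon_1+o(1))m$ indices. By (13) and (14), all but $(2\epsilon_1+o(1))m$ indices satisfy
$$y_if(x_i+z_i)\le ct/16-ct/4\le-\gamma^*.$$

(b) Let $B=3I+sA$, so that $0\preceq B\preceq6I$ and $\operatorname{tr}B=3d$. For large $d$, the covariance $2tB+t^2B^2$ of $z_s$ has norm at most $13t$ and trace at most $7td$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$,
$$\|z_s\|^2\le9td,\qquad\sum_j|a_j||w_j^\top z_s|\le\eta^{1/4}. \tag{15}$$
The first inequality is the required norm bound.

We have $sD_f^B=D_f^A+3sD_f^I$. By Lemma E.2, (12) and (14), with probability at least $1-2\epsilon_1-o(1)$,
$$s\,f\big((I+tB)G\big)\ge ct/2-ct/16 .$$
The covariance of $z_s$ was chosen so that, for independent $G$, the vector $G+z_s$ has the same law as $(I+tB)G$. The same bound therefore holds for $s\,f(G+z_s)$. Using (14) again,
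$$s\big(f(G+z_s)-f(G)\big)\ge ct/4 \tag{16}$$
with probability at least $1-4\epsilon_1$ over $(G,z_s)$. By Markov's inequality, with probability at least $1-\epsilon/5$ over $z_s$, inequality (16) fails with probability at most $\epsilon/5$ over $G$.

By (10) and (15), the function $s(f(\cdot+z_s)-f)$ lies in $\eta^{1/4}\,\overline{\mathcal G}_2$. Apply Lemma A.1 with a ramp rising from $0$ at $ct/8$ to $1$ at $ct/4$. Its Lipschitz constant is $O(1/\eta)$. The uniform error over this class thus has expectation $O(\eta^{1/4})$, and is $o(1)$ w.h.p. Consequently,
$$s\big(f(x_i+z_s)-f(x_i)\big)\ge ct/8$$
for all but $(\epsilon/5+o(1))m$ indices. With (14), this gives $s\,f(x_i+z_s)\ge ct/16\ge\gamma^*$ for all but $\epsilon m$ indices. ∎

*Proof of Theorem 4.2.* For a single neuron,
$$\mathbb E\big[\mathbb 1(w^\top G+b>0)\,w^\top AG\big]=r\varphi(\tau)\,u^\top Au=2(H-R).$$
If $\gamma(f)\ge\frac23\gamma^*$, then Proposition 3.2 and Lemmas B.2 and B.3 give
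$$\mathbb E D_f^A(G)\ge2\big(\tfrac23\kappa_*-\kappa_0\big)-o(1)>0.03 .$$
Also $\|D_f^A\|_{L^2}\le3$. By Cauchy–Schwarz, $\Pr(D_f^A(G)\ge0.02)\ge10^{-5}=:3c_0$.

By Lemma A.1, at least $(3c_0-o(1))m$ indices satisfy $D_f^A(x_i)\ge0.01$. By Lemma B.3, at most $c_0m$ indices satisfy $y_if(x_i)>\eta/c_0$. With $L_0=200/c_0$, equation (13) shows that at least $c_0m$ examples are flipped. ∎
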